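# Near-Optimal Expectation-Complete Graph Representations with Universal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled homomorphism counts give graph embeddings that are complete in expectation and computable in expected polynomial time (Welke et al., 2023). This guarantee does not say how long one has to sample. We construct a pattern distribution with expected linear evaluation time under which the work needed to distinguish any two graphs is polynomial in the cost of the cheapest pattern that distinguishes them. No distribution can get below that cost, even one that knows the two graphs, and the previous sampler can exceed it exponentially. Our main tool is a random pattern of polynomial size that stands in for exponentially many ordinary patterns. It also shows that three homomorphism counts, from patterns of polynomial size, determine every graph on at most $n$ vertices.

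## 1 Introduction

We ask how quickly sampled homomorphism counts tell graphs apart. The main theorem of Welke, Thiessen, Jogl, and Gärtner (2023) provides a pattern distribution with expected polynomial evaluation time that distinguishes each pair of non-isomorphic graphs on at most $n$ vertices with *positive* probability. Their argument bounds this probability by that of the least likely pattern, which is $2^{-\Omega(n^2)}$. As we will see, their sampler needs exponentially many draws even for graphs that a single cycle distinguishes.

We strengthen their theorem to a quantitative one. Our distribution has expected linear evaluation time. If *some* pattern with $s$ vertices and treewidth $k$ distinguishes two graphs, then one draw does so with probability at least
$$(sn)^{-O(1)}\,n^{-2k}.$$
In the cost model of Welke et al., this is optimal up to a polynomial for every pair of graphs. If we add self-loops to the input graphs, $2k$ improves to $k$, which is the best possible coefficient.

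No distribution can give this much probability to each of the exponentially many patterns concerned. We therefore sample larger *universal* patterns, which inherit the distinguishing power of all the smaller ones.

Section 2 fixes notation and shows where the previous sampler is slow (Proposition 3). Section 3 constructs universal patterns (Theorem 9). There we also show that three patterns of polynomial size give a complete embedding (Theorem 11), which strengthens results of Lovász (1967) and Chen et al. (2022). Section 4 proves our main result (Theorem 12) and its near-optimality (Corollary 13). Related work and limitations follow in Section 5, and open questions in Section 6.

## 2 Background and Notation

Graphs are finite, non-empty and undirected. They are simple unless we allow loops explicitly. We write $v(G)$ for the number of vertices and $\operatorname{tw}(G)$ for the treewidth of $G$. The set $\mathcal G_n$ consists of the graphs with at most $n$ vertices up to isomorphism, so $|\mathcal G_n|\le 2^{n^2}$. We always assume $n\ge3$. The graph $G^\circ$ is $G$ with a loop at each vertex. Homomorphisms into the product $G\times H$ are pairs of homomorphisms into $G$ and $H$.

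A pattern $F$ *separates* $G$ and $H$ if the homomorphism counts $\hom(F,G)$ and $\hom(F,H)$ differ. By Lovász (1967), any two non-isomorphic graphs in $\mathcal G_n$ are separated by a pattern in $\mathcal G_n$. Counts multiply over the components of the pattern, so a separating pattern has a separating component. Connected patterns come in three kinds: the single vertex $K_1$, the class $\mathcal B$ of connected bipartite graphs with an edge, and the class $\mathcal N$ of connected non-bipartite graphs.

Given a tree decomposition of $F$ of width $q$, the algorithm of Díaz et al. (2002) computes $\hom(F,G)$ in time $v(F)^{O(1)}v(G)^{q+O(1)}$. Like Welke et al., we measure its effort by
$$\operatorname{cost}(F,G)=v(F)\,v(G)^{\operatorname{tw}(F)+1}.$$

An *exponential sum* is a function $x\mapsto\sum_{i=1}^m c_i\lambda_i^x$ with real coefficients and distinct positive bases $\lambda_i$. We use the following classical fact, which follows by induction from Rolle's theorem after dividing by $\lambda_1^x$.

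**(E)** An exponential sum with $m$ bases either vanishes identically or has fewer than $m$ real zeros.

### 2.1 Expectation-Completeness and Separation

A distribution $\mathcal D$ on patterns defines the random embedding $\varphi_F(G)=\hom(F,G)\,e_F$, where $F\sim\mathcal D$ and $e_F$ is the unit vector indexed by $F$. Every realisation is permutation-invariant. The embedding is *expectation-complete* if its coordinatewise expectation differs on non-isomorphic graphs.

**Definition 1.** The *separation probability* $\operatorname{sep}_{\mathcal D}(G,H)$ is the probability that $F\sim\mathcal D$ separates $G$ and $H$.

Expectation-completeness says exactly that this probability is positive for all non-isomorphic pairs. The result we improve is the following.

**Theorem 2** (Welke et al., 2023, Section 4). *There is a distribution with full support on $\mathcal G_n$ for which $\varphi_F$ is expectation-complete on $\mathcal G_n$ and computable in expected time polynomial in $v(G)$.*

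Their sampler draws a random $k$-tree, which is a chordal graph, and deletes each edge independently with a fixed probability. The cycle $C_m$, for odd $m$, separates $C_{2m}$ from two disjoint copies $2C_m$. Samplers of this type almost never do.

**Proposition 3.** *Let $m\ge5$ be odd. Let $\mathcal D$ draw a chordal graph from any distribution and then delete each edge independently with probability $p<1$. Then*
$$\operatorname{sep}_{\mathcal D}(C_{2m},2C_m)\le\big(1-(1-p)^3\big)^{(m-2)/2}.$$

*Proof.* Since $C_{2m}\simeq C_m\times K_2$, a connected bipartite $F$ has $2\hom(F,C_m)$ homomorphisms to either graph. A separating pattern is therefore non-bipartite and maps to $C_m$. It has a cycle of length at least $m$ and no triangle.

Fix the chordal graph, which we may assume has such a cycle. Splitting the cycle along chords triangulates it with at least $m-2$ triangles. Under sharing of edges these triangles form a tree, so at least half of them are pairwise edge-disjoint. Each of those has to lose an edge. ∎

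## 3 Universal Patterns

We first build a random gadget that can play the role of a kept, a deleted or a contracted edge. We then substitute it into a graph that contains all relevant patterns as minors.

### 3.1 Random Gadgets

Let $X$ be a graph with at most $N$ vertices, none of them isolated, with loops allowed. Let $A$ be its adjacency matrix and $\Gamma(y)$ the neighbourhood of $y$. Two vertices are *twins* if they have the same non-empty neighbourhood.

Let $P$ be the orthogonal projection onto the vectors that are constant on twin classes. Thus $P_{yy'}=1/|C|$ if $y,y'$ lie in the same twin class $C$, all other entries are zero, and $AP=A$. Put
$$M_{yy'}=|\Gamma(y)\cap\Gamma(y')|^N.$$
We write $M[W]$ for the principal submatrix on $W$.

**Lemma 4.** *Let $W$ be a union of twin classes. For $j\ge1$, the map $j\mapsto M[W]^j$ is a matrix-valued exponential sum with at most $N$ bases. The value of this sum at $j=0$ is $P[W]$.*

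*Proof.* The matrix $M[W]$ is the Gram matrix of the indicator vectors of the sets $\Gamma(y)^N\subseteq V(X)^N$, $y\in W$. Distinct neighbourhoods give linearly independent vectors. Indeed, in a non-trivial linear relation, take an inclusion-maximal $\Gamma(y)$ with non-zero coefficient and evaluate at an $N$-tuple listing exactly its elements. Only one term survives, a contradiction.

So the kernel of $M[W]$ consists of the vectors that sum to zero on each twin class, and $P[W]$ projects onto its range. The spectral theorem gives $M[W]^j=\sum_{\lambda>0}\lambda^jE_\lambda$ with $\sum_{\lambda>0}E_\lambda=P[W]$. ∎

For $b\in\{0,1\}$ and $j,r\ge1$ we define a gadget $Y_b(j,r)$ with two terminals. Regard the two-vertex side of $K_{2,N}$ as its terminals. Join $j$ copies of $K_{2,N}$ in series, preceded by one edge if $b=1$. Then join $r$ copies of the result in parallel.

The gadget is series-parallel and bipartite. Its terminals are non-adjacent, and their distance has parity $b$. The numbers of homomorphisms to $X$ with prescribed images of the terminals form the matrix $(A^bM^j)^{\circ r}$, where ${\circ r}$ denotes the entrywise power.

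Let $S_b$ be the 0/1 matrix indicating the pairs of vertices joined by a walk of parity $b$. A shortest such walk has length below $2N$, and every walk can be prolonged by two steps. As $M$ and $A^2$ have the same support,
$$(A^bM^j)^{\circ r}\text{ has the same support as }S_b\text{ whenever }j\ge N.\tag{1}$$

**Lemma 5.** *Let $\Lambda$ be a linear functional on matrices with $\Lambda(A^bP)\ne0$ or $\Lambda(S_b)\ne0$. Draw $j\in\{N+1,\dots,N+R\}$ and $r\in\{1,\dots,R\}$ uniformly and independently. Then*
$$\Pr\big(\Lambda((A^bM^j)^{\circ r})=0\big)\le 2N^2/R.$$

*Proof.* For fixed $j$, the value is an exponential sum $g_j(r)$ whose bases are the at most $N^2$ positive entries of $A^bM^j$. We have $g_j(1)=\Lambda(A^bM^j)$, and $g_j(0)=\Lambda(S_b)$ by (1).

If $\Lambda(S_b)\ne0$, no $g_j$ vanishes identically. If $\Lambda(A^bP)\neq0$, then Lemma 4 and (E) show that $g_j(1)=0$ for fewer than $N$ values of $j$. Every $g_j$ that does not vanish identically has fewer than $N^2$ zeros. The probability is thus at most $(N+N^2)/R$. ∎

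### 3.2 Universality Through Frames

**Definition 6.** A *frame* $K$ is a loopless multigraph in which each edge $e$ is a *wire* ($b(e)=0$) or a *link* ($b(e)=1$). It is *balanced* if its vertices are 2-coloured so that wires join equal colours and links join different colours. A *model* of $F$ in $K$ is a partition $(B_u)_{u\in V(F)}$ of $V(K)$ such that each $B_u$ is connected by its wires, and some link joins $B_u$ to $B_w$ for each edge $uw$ of $F$.

Orient the edges of $K$ arbitrarily. The random pattern $\widehat K$ arises by replacing each edge $e$ with a gadget $Y_{b(e)}(j_e,r_e)$. The parameters are drawn independently as in Lemma 5, with $R=4N^2|E(K)|$. The distribution of $\widehat K$ depends only on $K$ and $N$.

We call $\omega\colon V(X)^2\to\mathbb R$ *twin-invariant* if replacing an argument by a twin does not change its value. For $u,w\in V(F)$ we write
$$\omega(F,u,w)=\sum_{\Phi\colon F\to X}\omega(\Phi(u),\Phi(w)),$$
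where the sum is over homomorphisms.

**Lemma 7.** *Let $X$ have at most $N$ vertices, with loops allowed, and let $\omega$ be twin-invariant. Let $F\in\mathcal B\cup\mathcal N$ have a model $(B_u)$ in $K$. Assume that $K$ is balanced, or that every homomorphism $F\to X$ maps into a non-bipartite component. If $\omega(F,u,w)\ne0$, $u'\in B_u$ and $w'\in B_w$, then $\omega(\widehat K,u',w')\ne0$ with probability at least $1/2$.*

*Proof.* Homomorphisms from $F$ or $\widehat K$ avoid isolated vertices of $X$, so we delete these. For matrices $(W_e)_{e\in E(K)}$ put
$$Z(W)=\sum_{\Phi\colon V(K)\to V(X)}\omega(\Phi(u'),\Phi(w'))\prod_{e=(z,z')}W_e(\Phi(z),\Phi(z')).$$
This is linear in each $W_e$. At the gadget matrices it equals $\omega(\widehat K,u',w')$.

Select a spanning tree of wires in each part of the model, and one link for each edge of $F$. Assign $P$ to the selected wires, $A=AP$ to the selected links, and $S_{b(e)}$ to every other edge $e$. We claim that this assignment gives $Z=\omega(F,u,w)$.

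Consider a map $\Phi$ for which all selected factors are non-zero. It sends each part into one twin class. On fixed representatives of the parts it is therefore a homomorphism $F\to X$. The selected edges form a connected spanning subgraph of $K$, and twins are joined by a walk of length two. So the images of the ends of an unselected edge $e$ are joined by a walk whose parity is the number of links on a selected path between these ends. If $K$ is balanced, this parity is $b(e)$. Otherwise the images lie in a non-bipartite component, where walks of both parities exist. In both cases the factor of $e$ equals $1$.

We may thus drop the unselected factors. By twin-invariance we may evaluate $\omega$ and the factors $A$ at the representatives. Since the rows and columns of $P$ sum to one, we can then sum out the remaining vertices of each spanning tree, leaf by leaf. What is left is $\omega(F,u,w)$, which proves the claim.

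Now replace the assigned matrices by the random gadget matrices, one edge at a time. Suppose $Z\ne0$ just before we treat $e$. As a function of $W_e$, it is then a linear functional that satisfies the hypothesis of Lemma 5 and is independent of $(j_e,r_e)$. It becomes zero with probability at most $2N^2/R$. A union bound over the edges gives $1/2$. ∎

It remains to find small frames with models of all the patterns we need.

**Lemma 8.** *Given $s,k\ge1$, we can construct in time $(sk)^{O(1)}$ a frame $K_{\mathcal N}$ and a balanced frame $K_{\mathcal B}$, with tree decompositions of widths $k+1$ and $2k+2$. Both are connected, and $K_{\mathcal N}$ has a wire parallel to a link. Every $F$ with $v(F)\le s$ and $\operatorname{tw}(F)\le k$ has a model in $K_{\mathcal N}$, and also in $K_{\mathcal B}$ if $F\in\mathcal B$.*

We prove this in Appendix A.

**Theorem 9.** *Given $n,s,k$, we can sample in time $(nsk)^{O(1)}$ patterns $U_{\mathcal N}\in\mathcal N$ and $U_{\mathcal B}\in\mathcal B$, with tree decompositions of widths $k+1$ and $2k+2$, such that the following holds. Let $G,H$ have at most $n$ vertices, with loops allowed. Let $\mathcal C\in\{\mathcal B,\mathcal N\}$, and suppose some $F\in\mathcal C$ with $v(F)\le s$ and $\operatorname{tw}(F)\le k$ separates them. Then $U_{\mathcal C}$ separates them with probability at least $1/2$. If neither graph has a bipartite component, the same holds for $U_{\mathcal N}$ in both cases.*

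*Proof.* Take $N=n^2$ and $U_{\mathcal C}=\widehat K_{\mathcal C}$. Balance makes $U_{\mathcal B}$ bipartite, and a wire parallel to a link creates an odd cycle in $U_{\mathcal N}$. A series-parallel gadget has a decomposition of width two with both terminals in one bag, so the widths do not increase.

Apply Lemma 7 to the disjoint union $X=G\sqcup H$, with $\omega(y,y')=1$ for $y\in V(G)$ and $\omega(y,y')=-1$ otherwise. For every connected $F'$ we have $\omega(F',u,w)=\hom(F',G)-\hom(F',H)$. The assumption of the lemma holds because either the frame is balanced, or $F$ is non-bipartite, or $X$ has no bipartite component. ∎

A union bound over pairs gives a guarantee for a whole sample of graphs.

**Corollary 10.** *Let $S\subseteq\mathcal G_n$ and $\delta\in(0,1)$. Take $K_1$ and $\lceil\log_2(|S|^2/\delta)\rceil$ independent copies of each of $U_{\mathcal B}$ and $U_{\mathcal N}$. With probability at least $1-\delta$, these separate every pair in $S$ that is separated by any pattern with at most $s$ vertices and treewidth at most $k$.*

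For fixed $k$ and polynomial $s$, this embedding is computable in worst-case polynomial time, even for $S=\mathcal G_n$.

### 3.3 Completeness with Three Patterns

With $s=k=n$, Corollary 10 replaces the $2^{\Theta(n^2)}$ counts in Lovász's theorem by $O(n^2)$ counts from patterns of polynomial size. We can reduce their number to the minimum.

**Theorem 11.** *Given $n$ and $\delta\in(0,1)$, we can sample two patterns $F_{\mathcal B},F_{\mathcal N}$ in time polynomial in $n$ and $\log(1/\delta)$ such that, with probability at least $1-\delta$, the map*
$$G\mapsto\big(\hom(K_1,G),\ \hom(F_{\mathcal B},G),\ \hom(F_{\mathcal N},G)\big)$$
*is injective on $\mathcal G_n$. For $n\ge6$, no two patterns of any size give an injective map.*

*Proof sketch.* Each $F_{\mathcal C}$ is a disjoint union of universal patterns with added vertices of degree at most two. Given $G$ and $H$, we track how such vertices change the ratio of the two counts. If they always change it by the same factor $\theta$, the ratio equals $C\theta^{v(F)}$ on all of $\mathcal C$, and any union of large patterns separates the pair. Otherwise the random choices produce exponentially many different ratios, which allows a union bound over all pairs. Appendix B contains the complete proof. ∎

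## 4 Separating Graphs in Expected Linear Time

We now obtain our main result by drawing each universal pattern with probability inversely proportional to its evaluation time.

**Theorem 12.** *There are an absolute constant $c$ and, for every $n$, a pattern distribution $\mathcal D_n$ with the following properties.*

1. *Its support contains $\mathcal G_n$, so $\varphi_F$ is expectation-complete on $\mathcal G_n$.*
2. *Drawing $F$ takes expected time $(\log n)^{O(1)}$. For $G\in\mathcal G_n$, the expected time to compute $\hom(F,G)$ or $\hom(F,G^\circ)$ is $O(v(G))$, and so is the expectation of $\operatorname{cost}(F,G)$.*
3. *If a pattern with $s$ vertices and treewidth $k$ separates $G,H\in\mathcal G_n$, then*
$$\operatorname{sep}_{\mathcal D_n}(G,H)\ge (sn)^{-c}\,n^{-2k}\qquad\text{and}\qquad\operatorname{sep}_{\mathcal D_n}(G^\circ,H^\circ)\ge (sn)^{-c}\,n^{-k}.$$
*If that pattern lies in $\mathcal N$, the first bound also holds with $n^{-k}$.*

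*Proof.* Draw $d\ge1$ with probability $2^{-d}$, and draw $\kappa\in\{1,\dots,2^d\}$ uniformly. Then pick one of three options uniformly:

- the pattern $U_{\mathcal N}$ for parameters $(n,2^d,\kappa)$, with $q=\kappa+1$;
- the pattern $U_{\mathcal B}$ for the same parameters, with $q=2\kappa+2$;
- a uniformly random labelled graph of uniformly random size in $\{1,\dots,n\}$, with $q=n$.

By Theorem 9 there is an absolute integer constant $c_0$ such that $L=(2^dn)^{c_0}n^q$ bounds the cost of this pattern, and the time to build and evaluate it, on any graph with at most $n$ vertices. With probability $1/L$ we build and output the pattern. Otherwise we output $K_1$. This defines $\mathcal D_n$.

The third option gives (1). For (2), the event of probability $1/L$ contributes at most $1$ to each expectation, and evaluating $K_1$ only counts vertices. We decide the event by tossing $c_0d$ fair coins and $c_0+q$ coins of bias $1/n$, stopping at the first failure. This takes expected time $(\log n)^{O(1)}$.

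For (3), we may assume that the separating pattern $F$ is connected. If $F=K_1$, it is drawn with probability at least $1/2$. Otherwise $1\le k<s$. Consider the outcome with $d=\lceil\log_2s\rceil$, $\kappa=k$, and the option matching the class of $F$. By Theorem 9 and $2^d\le2s$,
$$\operatorname{sep}_{\mathcal D_n}(G,H)\ge\frac1{(2s)^2}\cdot\frac13\cdot\frac1{(2sn)^{c_0}n^{q}}\cdot\frac12 .\tag{2}$$
Here $q=k+1$ for $F\in\mathcal N$ and $q=2k+2$ for $F\in\mathcal B$. This proves both claims about $G$ and $H$.

For the looped graphs, write the adjacency matrix of $G$ as $A^\circ-I$ and expand the product over the edges of $F$:
$$\hom(F,G)=\sum_{S\subseteq E(F)}(-1)^{|S|}\hom(F/S,G^\circ).$$
Here $F/S$ is the simple graph obtained by contracting $S$. Loops and parallel edges may be discarded because $A^\circ$ is a 0/1 matrix with unit diagonal. The same identity holds for $H$, so some connected minor of $F$ separates $G^\circ$ and $H^\circ$. It has at most $s$ vertices and treewidth at most $k$. Unless it is $K_1$, the last statement of Theorem 9 applies and gives (2) with $q\le k+1$. ∎

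Most draws from $\mathcal D_n$ return $K_1$. Mixing in a trivial pattern always trades separation probability for time, so the fair measure of a distribution is the ratio
$$\operatorname{work}_{\mathcal D}(G,H)=\frac{\mathbb E_{F\sim\mathcal D}[\operatorname{cost}(F,G)]}{\operatorname{sep}_{\mathcal D}(G,H)}.$$
By Wald's identity, this is the expected total cost of sampling until the pair is separated. Let $\operatorname{opt}(G,H)$ be the least $\operatorname{cost}(F,G)$ of a separating pattern.

**Corollary 13.** *Let $G,H$ be non-isomorphic with $v(H)\le v(G)=n$.*

1. *Every distribution $\mathcal D$ has $\operatorname{work}_{\mathcal D}(G,H)\ge\operatorname{opt}(G,H)$, whereas $\operatorname{work}_{\mathcal D_n}(G,H)\le\operatorname{opt}(G,H)^{O(1)}$.*
2. *If no pattern of treewidth below $k$ separates $G$ and $H$, then every distribution of expected cost at most $n^a$ on $G$ separates each of the pairs $(G,H)$ and $(G^\circ,H^\circ)$ with probability at most $n^{a-k-1}$.*
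3. *We have $\operatorname{sep}_{\mathcal D_n}(G,H)\ge n^{-2n-O(1)}$. For infinitely many $n$, some pair has separation probability $n^{-\Omega(n)}$ under every distribution of polynomial expected cost.*

*Proof.* The lower bound in (1) is Markov's inequality. If the cheapest separating pattern has $s$ vertices and treewidth $k$, then $\operatorname{opt}(G,H)=sn^{k+1}$, and Theorem 12 bounds the work by $O(n)(sn)^cn^{2k}$.

For (2), expanding $A^\circ=A+I$ writes $\hom(F,G^\circ)$ as a sum of counts from minors of $F$ into $G$. So patterns of treewidth below $k$ separate neither pair, and Markov's inequality applies again.

The first claim of (3) follows from Theorem 12 and Lovász's theorem. For the second, Cai et al. (1992) give non-isomorphic $n$-vertex graphs that the $k$-dimensional Weisfeiler-Leman test ($k$-WL) does not distinguish, with $k=\Omega(n)$. By Dvořák (2010), no pattern of treewidth at most $k$ separates such graphs. Now use (2). ∎

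For comparison, the pair in Proposition 3 has $\operatorname{opt}\le n^4$, and the sampler of Welke et al. needs work $2^{\Omega(n)}$ on it.

### 4.1 Graphs of Arbitrary Size

Welke et al. show that no distribution with full support on all patterns has polynomial expected cost on all graphs, and therefore fix $n$ in advance. A random size threshold removes this requirement.

**Corollary 14.** *There is one random embedding, defined on all graphs, that is permutation-invariant, expectation-complete and computable in expected time $O(v(G))$. It takes different values on $G$ and $H$ with probability at least $(sn)^{-c-2}n^{-2k}$, where $n=\max\{3,v(G),v(H)\}$ and $s,k$ are as in Theorem 12.*

*Proof.* Draw $m\ge3$ with probability $2/(m(m-1))$, and then $F\sim\mathcal D_m$. Output $\hom(F,G)\,e_{(m,F)}$ if $v(G)\le m$, and $0$ otherwise. The expected sampling time is constant because $\sum_m m^{-2}(\log m)^{O(1)}$ converges. The evaluation bound of Theorem 12 is uniform in $m$. Finally, $m=n$ has probability at least $n^{-2}$. ∎

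## 5 Discussion and Related Work

**Few homomorphism counts.** The closest predecessor of Theorem 11 is due to Chen et al. (2022). They prove that three adaptively chosen counts determine a graph and that two do not. Their algorithm takes superpolynomial time, and we know of no earlier polynomial bound on the size of the patterns. They conjecture that a graph cannot be reconstructed in polynomial time from homomorphism queries. We do not settle this, but by Theorem 11 the conjecture implies $\mathsf P\ne\mathsf{PSPACE}$. Indeed, once $\hom(K_1,G)$ is known, polynomial space suffices both to find two suitable patterns and to decode their counts.

**Gadgets and interpolation.** Series and parallel compositions are standard tools for interpolating homomorphism counts (Dyer and Greenhill, 2000). Lovász and Szegedy (2009) showed that linear combinations of series-parallel graphs simulate edges and contractions, and Lemma 4 is a variant of their contractor. Their coefficients depend on the target graph. Our step is to replace these linear combinations by one random graph that depends only on the size of the target. The edge-by-edge argument follows the proof of the Schwartz–Zippel lemma (Schwartz, 1980). Polynomial-size trees containing all small trees as minors are due to Bodini (2002). Weighting by inverse running time goes back to Levin (1973), and Welke et al. use a form of it for treewidth.

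**Random invariants.** Dym and Gortler (2022) show that a few random members of a continuous family of separating invariants remain separating. Theorem 9 has a similar flavour, but unweighted patterns offer no continuous parameters.

**$k$-WL test.** Patterns of treewidth at most $k$ are jointly as expressive as $k$-WL (Dvořák, 2010; Dell et al., 2018). However, the smallest separating pattern of that treewidth can be exponentially large (Lichter and Vinall-Smeeth, 2026; Curticapean et al., 2026). Our bounds depend on its size $s$, so they do not say that polynomially many samples match $k$-WL.

**Limitations.** Corollary 13 concerns homomorphism counts under the measure $\operatorname{cost}$. It is not a lower bound for arbitrary algorithms or embeddings. For example, computing the canonical form of Babai (2019) with inverse quasipolynomial probability gives a better worst-case rate, with features that are not homomorphism counts. The polynomials in our construction have large degree, and we make no empirical claims.

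## 6 Conclusion

A single pattern distribution competes, up to a polynomial, with the best pattern for every pair of graphs. The same construction reduces Lovász's characterisation of isomorphism to three counts of polynomial size. Three questions remain open. Can the exponent $2k$ be lowered to $k$ for bipartite patterns without adding loops? Can the patterns of Theorem 11 be constructed deterministically in polynomial time? Can universal patterns be made small enough for learning tasks?

## A Constructing the Frames

*Proof of Lemma 8.*

**A universal tree.** Define rooted trees $T_d$ recursively. Start with a path on $1,\dots,2^d$, rooted at $1$. For each $1\le e<d$ and each path vertex divisible by $2^{e-1}$, join that vertex to the root of a new copy of $T_e$. The recurrence $v(T_d)=2^d+\sum_{e<d}2^{d-e+1}v(T_e)$ gives $v(T_d)=2\cdot6^{d-1}$.

We claim that each rooted tree $T$ with fewer than $2^d$ vertices is a minor of $T_d$, with the root of $T_d$ in the branch set of the root. Walk from the root of $T$ to a leaf, always entering a largest subtree. Give the vertices of this walk consecutive intervals of $1,\dots,2^d$ as branch sets. The length of each interval is one plus the total size of the subtrees hanging off the walk at that vertex.

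Inside such an interval, reserve a separate subinterval of length $m$ for each hanging subtree of size $m$. If $2^{e-1}\le m<2^e$, then $e<d$ because $m<v(T)/2$. The subinterval contains a multiple of $2^{e-1}$, and by induction the subtree fits into the copy of $T_e$ attached there. This proves the claim. From now on let $d=\lfloor\log_2s\rfloor+1$, so that $v(T_d)\le2s^3$.

**The frames.** Both frames have vertex set $V(T_d)\times Q$. In both, a wire joins $(t,i)$ and $(t',i)$ for every edge $tt'$ of $T_d$ and every $i\in Q$.

- For $K_{\mathcal N}$, let $Q=\{1,\dots,k+1\}$. Join any two vertices of $\{t\}\times Q$ by both a wire and a link.
- For $K_{\mathcal B}$, let $Q=\{1,\dots,k+1\}\times\{0,1\}$, where the last coordinate is the colour. Join two vertices of $\{t\}\times Q$ by a wire if their colours agree, and by a link otherwise.

Enumerate $Q$ as $1,\dots,q$. Take the bags $\{t\}\times Q$. Along each edge $tt'$ insert, for $i=1,\dots,q$, the bag
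$$\{(t',1),\dots,(t',i)\}\cup\{(t,i),\dots,(t,q)\}.$$
This is a tree decomposition of width $q$, as required.

**The models.** The pattern $F$ has a tree decomposition of width at most $k$ with at most $s$ nodes. Working down from a root, choose labels $\ell(u)\in\{1,\dots,k+1\}$ that are distinct within each bag. For $K_{\mathcal B}$, append to $\ell(u)$ the side of $u$ in the bipartition.

Let $(D_z)$ be the branch sets of the decomposition tree as a minor of $T_d$. Put
$$B_u=\{(t,\ell(u)) : t\in D_z\text{ for a node }z\text{ whose bag contains }u\}.$$
These sets are disjoint and connected by wires. Each edge $uw$ lies in a bag, so a link joins $B_u$ and $B_w$.

The wires connect all of $K_{\mathcal N}$. In $K_{\mathcal B}$ they connect each colour class, and each class contains some $B_u$. We can therefore add the unused vertices one at a time to sets that they are joined to by a wire. ∎

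## B Three Patterns Suffice

Fix $\mathcal C\in\{\mathcal B,\mathcal N\}$. A *rooted pattern* $(F,u,w)$ consists of $F\in\mathcal C$ and two vertices, possibly equal, that are joined by a walk of even length. Adding $x$ new vertices adjacent to $u$ and $w$ gives a pattern $F^{(x)}\in\mathcal C$.

Let $\gamma_G(y,y')$ be the number of common neighbours of $y$ and $y'$ in $G\in\mathcal G_n$. For $x\ge1$,
$$a_G(x):=\hom(F^{(x)},G)=\sum_{\Phi\colon F\to G}\gamma_G(\Phi(u),\Phi(w))^x.$$
This is an exponential sum with bases in $\{1,\dots,n\}$ and non-negative integer coefficients. If $u$ and $w$ have a common neighbour in $F$, no summand is zero, and the value of the exponential sum at $x=0$ is $\hom(F,G)$.

The next two lemmas handle the two cases of the proof sketch.

**Lemma 15.** *Let $G,H\in\mathcal G_n$ and $\theta>0$. Suppose that $a_G(2)a_H(1)=\theta\,a_G(1)a_H(2)$ for every rooted pattern. Then any two of the vectors*
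$$\eta(F)=\big(\hom(F,G),\ \theta^{v(F)}\hom(F,H)\big),\qquad F\in\mathcal C,$$
*are linearly dependent.*

*Proof.* Write $F\rightsquigarrow F'$ if $\eta(F')$ is a scalar multiple of $\eta(F)$. This relation is transitive.

*Step 1: if $u$ and $w$ have a common neighbour, then $F\rightsquigarrow F^{(1)}$.* For $x\ge0$, both coordinates of $\eta_x=\eta(F^{(x)})$ are exponential sums with non-negative coefficients. So either all $\eta_x$ are zero, and we are done, or none is. The hypothesis for $(F^{(x-1)},u,w)$ says that $\det(\eta_x,\eta_{x+1})=0$ for $x\ge1$. Hence $\eta_1,\eta_2,\dots$ span one line. Applying (E) to a linear form that defines this line shows that $\eta_0$ also lies on it.

*Step 2: folds.* A *fold* identifies two distinct non-adjacent vertices $u,w$ that have a common neighbour $z$. The resulting graph $F'$ is again in $\mathcal C$. We show that $F\rightsquigarrow F'$.

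For $j\ge1$, attach new leaves $u_1,\dots,u_{j-1}$ to $z$, and put $u_0=u$ and $u_j=w$. Then give each pair $u_{i-1},u_i$ exactly $n$ new common neighbours. Call the result $F_j$. Each added vertex is an instance of Step 1, so $F\rightsquigarrow F_j$.

We have $v(F_j)=v(F)-1+j(n+1)$. Define $M$ and $P$ for the non-isolated vertices of $G$, with $N=n$. Then
$$\hom(F_j,G)=\sum_{\Phi\colon F\to G}\big(M[\Gamma(\Phi(z))]^j\big)_{\Phi(u),\Phi(w)}.$$
Neighbourhoods are unions of twin classes. By Lemma 4, this is an exponential sum in $j$ whose value at $0$ is $\sum_\Phi P_{\Phi(u),\Phi(w)}$. Replacing $\Phi(w)$ by a twin preserves being a homomorphism. So this value counts the homomorphisms with $\Phi(u)=\Phi(w)$, and equals $\hom(F',G)$.

The same holds for $H$. Thus $j\mapsto\eta(F_j)$ is a vector of exponential sums with value $\eta(F')$ at $0$. A linear form that vanishes on $\eta(F)$ vanishes on all $\eta(F_j)$, and by (E) also on $\eta(F')$. Hence $F\rightsquigarrow F'$.

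*Step 3: any $F_1,F_2\in\mathcal C$ arise by folds from a common $F\in\mathcal C$.* We use the known fact that a retraction $\rho$ of a connected graph onto a subgraph is a sequence of folds (Godsil and Royle, 2001, Chapter 6). To see it, take a vertex $u$ outside the subgraph with a neighbour $z$ inside. Then $u$ and $\rho(u)$ are both adjacent to $z$. They are not adjacent to each other, since they have the same image. Fold them and repeat.

Let $\ell\ge2\max\{v(F_1),v(F_2)\}$ be odd. Obtain $F_i'$ from $F_i$ by replacing each edge with a path of length $\ell$. Let $F\in\mathcal C$ consist of $F_1'$ and $F_2'$, glued at one original vertex $z$ of each.

A subdivided edge $p_0p_1p_2p_3\cdots$ becomes shorter by two if we fold $p_2$ with $p_0$ and then $p_1$ with $p_3$. So $F$ folds to $F_1$ glued with $F_2'$. This graph retracts onto $F_1$:

- For $\mathcal C=\mathcal B$, map $F_2'$ onto an edge of $F_1$ at $z$.
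- For $\mathcal C=\mathcal N$, map the original vertices of $F_2$ to $z$, and each path to a closed walk of length $\ell$ in $F_1$.

By symmetry, $F$ also folds to $F_2$. By Step 2, both $\eta(F_1)$ and $\eta(F_2)$ are multiples of $\eta(F)$. ∎

**Lemma 16.** *Let $a,b$ be non-zero exponential sums with bases in $\{1,\dots,n\}$, each with non-negative integer coefficients of sum at most $n^m$. Suppose that $f=\ln(a/b)$ is not affine on the positive integers. Put*
$$D(x)=f(x)-2f(x+1)+f(x+2),\qquad x_i=\big\lceil n^4\ln(4n^{4m+4})\big\rceil+3n^4i.$$
*Then different finite sets $I$ of positive integers give different sums $\sum_{i\in I}D(x_i)$.*

*Proof.* We have $D=\ln g_+-\ln g_-$, where
$$g_+(x)=a(x)a(x+2)b(x+1)^2,\qquad g_-(x)=b(x)b(x+2)a(x+1)^2.$$
Both are exponential sums with integer bases at most $n^4$ and non-negative integer coefficients of sum at most $n^{4m+4}$. They have the same leading term $\alpha\lambda^x$. As $f$ is not affine, $g_+-g_-$ is non-zero. Its leading term $\beta\mu^x$ has $|\beta|\ge1$ and $\mu/\lambda\le1-n^{-4}$.

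Let $x\ge x_0$. In each of $g_+$, $g_-$ and $g_+-g_-$, the non-leading terms amount in absolute value to at most a fraction $2n^{4m+4}e^{-x/n^4}\le1/2$ of the leading term. In particular, both $g_\pm(x)$ lie between $\alpha\lambda^x$ and $\frac32\alpha\lambda^x$. The mean value theorem for the logarithm now gives
$$\frac13\cdot\frac{|\beta|}{\alpha}\Big(\frac\mu\lambda\Big)^x\le|D(x)|\le\frac32\cdot\frac{|\beta|}{\alpha}\Big(\frac\mu\lambda\Big)^x .$$
Hence $0<|D(x_{i+1})|\le\frac92e^{-3}|D(x_i)|<\frac12|D(x_i)|$. The first index at which two sets differ therefore outweighs all later indices. ∎

*Proof of Theorem 11.*

**Construction.** Let $U$ be the random pattern $U_{\mathcal C}$ of Theorem 9 for $s=k=2n^2$. Let $m=n^{O(1)}$ bound its size, and define $x_i$ as in Lemma 16. Put $t=2n^2+1+\lceil\log_2(1/\delta)\rceil$, and draw $t$ independent copies of $U$.

Toss a fair coin for every copy, every pair of frame vertices that makes it a rooted pattern, and every $i\in\{1,\dots,t\}$. On heads take $U^{(x_i)}$ and $U^{(x_i+2)}$. On tails take two copies of $U^{(x_i+1)}$. Let $F_{\mathcal C}$ be the disjoint union of all graphs taken. This takes polynomial time.

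Fix $G,H\in\mathcal G_n$ that are separated by some pattern in $\mathcal C$. We show that $F_{\mathcal C}$ fails to separate them with probability at most $2^{1-t}$. Every non-isomorphic pair is separated by $K_1$ or by a pattern in $\mathcal B\cup\mathcal N$. A union bound over at most $2^{2n^2}$ pairs then proves the first claim.

**Growth rates.** Call a vertex *relevant* if it is not isolated (for $\mathcal C=\mathcal B$), or if it lies in a non-bipartite component (for $\mathcal C=\mathcal N$). Homomorphisms from patterns in $\mathcal C$ use only relevant vertices.

Conversely, for each relevant $y$, some homomorphism from $U$ maps both roots to $y$. For $\mathcal N$, send all frame vertices to $y$. For $\mathcal B$, send the colour class of the roots to $y$ and the other class to a neighbour of $y$. By (1), this map extends to the gadgets.

At least one of $G,H$ has a relevant vertex. If only one has, exactly one of the two counts of $F_{\mathcal C}$ is zero, and we are done. Otherwise all components of $F_{\mathcal C}$ have positive counts in both graphs. Let $\Delta_G$ and $\Delta_H$ be the largest degrees of relevant vertices, and put $\theta=\Delta_G/\Delta_H$. For every rooted copy of $U$, the largest bases of $a_G$ and $a_H$ are $\Delta_G$ and $\Delta_H$. Hence
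$$f(x):=\ln\frac{a_G(x)}{a_H(x)}=x\ln\theta+O(1)\qquad(x\to\infty).\tag{3}$$

On $X=G\times H$ define
$$\omega\big((g,h),(g',h')\big)=\gamma_G(g,g')\,\gamma_H(h,h')\,\big(\gamma_G(g,g')-\theta\,\gamma_H(h,h')\big).$$
Twins in $X$ are twins in both coordinates, so $\omega$ is twin-invariant. For every rooted pattern,
$$\omega(F,u,w)=a_G(2)a_H(1)-\theta\,a_G(1)a_H(2).$$

**Case 1: $\omega$ vanishes on all rooted patterns.** Let $F_0$ be an edge for $\mathcal C=\mathcal B$, and the odd cycle of length $n$ or $n+1$ for $\mathcal C=\mathcal N$. Its counts in $G$ and $H$ lie between $1$ and $n^{n+1}$. Comparing with $F_0$ in Lemma 15 gives a constant $C>0$ with $|\ln C|\le2(n+1)\ln n$ and
$$\hom(F,G)=C\,\theta^{v(F)}\hom(F,H)\qquad\text{for all }F\in\mathcal C.$$

If $\theta=1$, then $C\ne1$, because some pattern in $\mathcal C$ separates the pair. If $\theta\ne1$, then $|\ln\theta|\ge1/n$, and each component of $F_{\mathcal C}$ has more than $x_1>2n(n+1)\ln n$ vertices. In both situations the ratios $C\theta^{v(F)}$ of the components all lie strictly on the same side of $1$. So $F_{\mathcal C}$ separates the pair with certainty.

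**Case 2: $\omega(F,u,w)\neq0$ for some rooted pattern.** We first shrink $F$ by Lovász's quotient argument. Associate with each homomorphism $F\to X$ the partition of $V(F)$ by image, refined by the bipartition if $\mathcal C=\mathcal B$. Among the partitions whose homomorphisms contribute a non-zero total to $\omega(F,u,w)$, choose a coarsest one, $\pi$.

Homomorphisms from the quotient $F/\pi$ correspond to homomorphisms from $F$ whose partition is $\pi$ or coarser. So $\omega$ is non-zero on $F/\pi$. This quotient is a rooted pattern with at most $2n^2$ vertices, and by Lemma 8 it has a model in $K_{\mathcal C}$.

Choose frame vertices $u',w'$ in the parts of its roots. For $\mathcal C=\mathcal B$ they have the same colour, so in both cases they make $U$ a rooted pattern. By Lemma 7, with probability at least $1-2^{-t}$ some copy of $U$ has $\omega(U,u',w')\ne0$. For this copy $f(2)-f(1)\ne\ln\theta$, so by (3) the function $f$ is not affine.

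Condition on all copies, and on all coins except the $t$ coins of this rooted copy. Then
$$\ln\frac{\hom(F_{\mathcal C},G)}{\hom(F_{\mathcal C},H)}=\text{const}+\sum_{i\in I}D(x_i),$$
where $I\subseteq\{1,\dots,t\}$ is the uniformly random set of heads. By Lemma 16, this is zero for at most one $I$. The total failure probability is at most $2^{1-t}$.

**Three patterns are necessary.** Only edgeless patterns separate $K_1$ from $2K_1$. Only bipartite patterns with an edge separate $K_2$ from $2K_1$. Since $C_6\simeq C_3\times K_2$, only non-bipartite patterns separate $C_6$ from $2C_3$. No pattern serves two of these pairs. ∎
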